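# A Universally Optimal Set of Sufficient Statistics for Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which linear combinations of the labels of a random sample are best for identifying an unknown function. For labels of finite precision, we construct an explicit list of $m\cdot\mathrm{polylog}(n)$ sample means which does essentially as well as the best $m$ linear combinations. The same list serves every convex class, every distribution and every norm. Gaussian combinations lack this property: matching the best $m$ statistics may take about $m^2$ of them.

## 1 Introduction

Classical estimation theory gives sample means a privileged role. By the theorem of Darmois, Koopman and Pitman, a regular model with sufficient statistics of bounded dimension has sufficient statistics which are sample means. Mendelson and Tishby [16] looked for a counterpart in the learning of functions. They summarize the labels of a sample by $m$ numbers
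$$S_i(f)=\sum_{j=1}^n a_{ij}f(\omega_j),$$
and require that these determine $f$ up to a small error. Their coefficients are Gaussian, and they bound $m$ through the $\ell$-norm of the class.

Here we ask for the best coefficients. One would expect the answer to depend on the class, the distribution and the norm. We show that, up to logarithmic factors, it depends on none of them, and that sample means are once again enough.

We first fix the setting. $\mathcal F$ is a convex class of functions from $\Omega$ to $[0,1]$; the method of [16] also passes to the convex hull. The sample $\omega=(\omega_1,\dots,\omega_n)$ is drawn independently from a probability measure $\mu$, and $f(\omega)\in\mathbb R^n$ is the vector of labels. Errors are measured in any seminorm $\|\cdot\|$ which is bounded on $\mathcal F$.

**Definition 1.1** *For a matrix $A$ with $n$ columns and a tolerance $\tau\ge0$, put*
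$$R_\tau(A,\omega)=\sup\big\{\|f-g\| : f,g\in\mathcal F,\ A(f(\omega)+\zeta)=Ag(\omega)\text{ for some }\zeta\in[-\tau,\tau]^n\big\}.$$

We assume that these quantities are measurable. If the norm is that of $L_2(\mu)$ and $R_\tau^2<\varepsilon$, the rows of $A$ are $\varepsilon$-sufficient statistics in the sense of [16]. They remain so when the labels are perturbed by $\tau$.

Our main result (Theorem 4.1) provides a deterministic $0/1$ matrix $U$, with at most $m\big(\eta^{-1}\log\frac n{\tau\delta}\big)^C$ rows, such that
$$Pr\{R_\tau(U,\omega)\le(1+\eta)\lambda\}\ \ge\ Pr\{R_\tau(A,\omega)\le\lambda\}-\delta \tag{1.1}$$
for **every** $\mathcal F$, $\mu$, $\|\cdot\|$, $\lambda$ and **every** real $m\times n$ matrix $A$. The competitor $A$ may be designed with full knowledge of the class, the measure and the norm. As in [16], it is chosen independently of the sample points.

We also determine the cost of Gaussian coefficients. When they are applied separately to dyadic parts of the sample, $m^2\,\mathrm{polylog}$ of them satisfy (1.1). The square cannot be avoided.

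The Gaussian scheme itself is well understood, through upper bounds [19, 10], lower bounds and phase transitions [8, 1]; see [11] for recent work. Many other ensembles have been shown to approach the Gaussian performance, including independent entries [18], sparse matrices [3], and structured matrices with random signs or permutations [17, 5]. Those results take the Gaussian matrix as the benchmark, whereas (1.1) competes with all matrices. The closest optimality results we know concern other problems. Gaussian measurements are nearly optimal for each prior in Bayesian recovery with Euclidean loss [14], and there is a universal sketch for estimating symmetric norms of a vector [2]. We assume no coordinate symmetry of the class or the norm. The main new ingredient is a converse to the theorem of Pajor and Tomczak-Jaegermann which holds for an arbitrary matrix.

The exponent $C$ is large, and we have not optimized it. The tolerance enters only through $\log(1/\tau)$, but we do not claim (1.1) for $\tau=0$.

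## 2 Theoretical Background

The letters $c,C$ denote positive absolute constants. For a bounded $T\subset\mathbb R^n$ let $h_T(z)=\sup_{x\in T}\langle x,z\rangle$. We use symmetrization, the contraction principle and Sudakov's inequality freely [15]. Two inequalities of Talagrand will be needed, the first in its moment form.

**Theorem 2.1** ([21]) *Let $Y_i$ be independent, and let $Z=\sup_g\sum_i g_i(Y_i)$, where $g$ runs over a countable family with $|g_i|\le b$. If $v=\mathbb E\sup_g\sum_i g_i(Y_i)^2$, then $\|Z-\mathbb EZ\|_{L_r}\le C(\sqrt{rv}+rb)$ for $r\ge1$.*

The bound is unchanged if bounded constants $c(g)$ are added to the sums. To see this, spread them evenly over a growing number of deterministic coordinates.

**Theorem 2.2** ([20]) *Let $Z$ be a function of a uniformly random permutation. Suppose that for each $\pi$ there are weights $\alpha_i\ge0$ with $\sum\alpha_i^2\le s^2$ such that $Z(\pi)-Z(\pi')\le\sum_{\pi(i)\ne\pi'(i)}\alpha_i$ for all $\pi'$. Then $Z$ deviates from its median, or from its mean, by more than $ts$ with probability at most $Ce^{-ct^2}$.*

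The next theorem is the tool used in [16].

**Theorem 2.3** ([19, 10]) *Let $T$ be bounded and symmetric, let $G$ have $s$ independent standard Gaussian rows, and let $g$ be a standard Gaussian vector. With probability at least $1-Ce^{-cs}$, every $x\in T\cap\ker G$ satisfies $\|x\|_2\le Cs^{-1/2}\mathbb Eh_T(g)$.*

To make $U$ explicit we use the dispersers of Ta-Shma, Umans and Zuckerman.

**Theorem 2.4** ([22]) *There is an absolute constant $C_*$ with the following property. Let $N\ge4$, let $j\le N$ be a power of two, and let $P\ge(\log_2N)^{C_*}$. One can construct, in time polynomial in $N$, $D\le P$ maps from $\{1,\dots,N\}$ into a set of size between $2jD/P$ and $2jD$, such that the images of any $j$-element set together cover half of that set.*

Finally, we record a way of passing from independent coordinates to permutations. Suppose that $y\in\mathbb R^N$ takes at most $\nu$ values, and let $Y$ have independent coordinates with the empirical law of $y$. Among the at most $(N+1)^\nu$ possible frequency tables of $Y$, that of $y$ is the most likely. Given that table, $Y$ is a random rearrangement $\pi y$ of $y$. Hence, for every event $\mathcal E$,
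$$Pr\{\pi y\in\mathcal E\}\le(N+1)^\nu\,Pr\{Y\in\mathcal E\}. \tag{2.1}$$

Our plan is to single out a subset of the label differences, called a core. The matrix $U$ detects every difference outside the core, and no matrix with $m$ rows can detect a given difference inside it.

## 3 Width estimates on the sample

Fix $m\le n$ and $\gamma,\eta\in(0,1/2)$. Let $L=\lceil\log_2(n/\gamma)\rceil$, let $d$ be the least power of two above $C_0mL$, and put
$$M=\lceil C_1L^{16}\eta^{-5}\rceil,\qquad k=dM^2.$$
Here $C_0$ and $C_1$ are large absolute constants, and $C_1$ is chosen last.

We split $\{1,\dots,n\}$ as follows. While the number $n'$ of unassigned indices exceeds $4Mk$, the last $\lceil n'/2\rceil$ of them form a *shell*. The indices left over form the *head*. There are at most $L$ shells. If there are none, $U$ will be the identity and there is nothing to prove, so we assume $n>4Mk$.

Let $V$ be the space of vectors which vanish on the head and sum to zero on each shell. From now on $\pi$ is a uniformly random permutation preserving every shell, and $A^\pi$ is obtained by applying $\pi$ to each row of $A$.

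The $\ell$-norm is replaced by a family of sparse averages. For a bounded symmetric set $T$ and a shell $I$, put
$$w_I(p)=\gamma+\mathbb E\sup_{x\in T}\sum_{i\in I}\xi_i\sigma_ix_i .$$
Here the $\sigma_i$ are random signs and the $\xi_i$ are $\{0,1\}$-valued with mean $p$, all independent. By Jensen's inequality, $w_I(p)$ is nondecreasing, while $(w_I(p)-\gamma)/p$ and $w_I(p)/p$ are nonincreasing.

Suppose that $T\subset V$, and that $(Y_i)_{i\in I}$ are i.i.d. with $|Y_i|\le1$ and $Pr\{Y_i\ne0\}\le p$. Since $\mathbb EY$ is orthogonal to $V$, symmetrization and contraction give
$$\mathbb Eh_T(Y)\le2w_I(p). \tag{3.1}$$

**Definition 3.1** *A nonempty symmetric set $T\subset V\cap[-2,2]^n$ is wide if, for every $x\in T$ and every shell $I$,*
$$\|x_I\|_2\le w_I(1)/\sqrt k, \tag{3.2}$$
$$j\,x_j^*\le\sqrt{B/k}\;w_I(j/B)\quad\text{for all powers of two }1\le j\le B\le d. \tag{3.3}$$
*Here $x_I$ is the restriction of $x$ to $I$, and $x_j^*$ is its $j$-th largest coordinate in absolute value.*

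**Lemma 3.2** *Every convex symmetric $K\subset[-2,2]^n$ has a core. This means a wide set $T$ consisting of all the points of $K\cap V$ which satisfy (3.2) and (3.3) with the widths of $T$.*

**Proof:** Replace the right-hand sides by a vector $a$ of nonnegative numbers, and let $K(a)$ be the resulting subset of $K\cap V$. Send $a$ to the vector of right-hand sides computed from $K(a)$. This map is monotone and bounded, so it has a fixed point by the Knaster–Tarski theorem. ∎

We can now define $U$. Put $P=L^{C_*}$. The rows of $U$ are the indicators of the following sets.

(a) Each index of the head, and each shell.

(b) In each shell, of size $N$ say, $Mk$ disjoint blocks of size $\lfloor N/(Mk)\rfloor$.

(c) For each shell and all powers of two $j\le B\le d$, take the partitions into fibres of the maps in Theorem 2.4. Cut the fibres into *cells* of size at most $N/B$, so that each partition has at most $2jP+2B$ cells. Intersect each cell with every residue class modulo each of the first $q=\lceil PM^2\sqrt{k/B}\,\rceil$ primes.

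Every $j$-element subset of the shell meets at least $j/P$ cells of one of these partitions. The first $q$ primes sum to $O(q^2\log q)$, so $U$ has at most $m(L/\eta)^C$ rows. The use of residue classes comes from [7]. Combining a hashing step with a small inner matrix is familiar from [9, 12].

The following estimates are proved in Section 5.

**Theorem 3.3** *Let $T$ be wide.*

1. *With probability at least $1-\gamma$, every $x\in T\cap\ker U^\pi$ satisfies all the inequalities (3.2) and (3.3) strictly.*
2. *Let $A$ be an $m\times n$ matrix. After a rearrangement of its columns, which does not depend on $T$, the following holds. For each $x\in T$, with probability at least $1-\gamma$,*
$$x\in\ker A^\pi+\eta\,\mathrm{conv}\,T+[-7\gamma,7\gamma]^n .$$

## 4 Application of the width estimates

### 4.1 Universal sufficient statistics

**Theorem 4.1** *Let $1\le m\le n$ and $\tau,\eta,\delta\in(0,1/2)$. There is a $0/1$ matrix $U$ with $n$ columns and at most*
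$$m\Big(\frac1\eta\log\frac n{\tau\delta}\Big)^C$$
*rows, computable in deterministic polynomial time, such that (1.1) holds for every convex class, probability measure and seminorm as in Section 1, every real $m\times n$ matrix $A$, and every $\lambda\ge0$.*

**Proof:** Take $\gamma=\tau\eta\delta/7$. Rearranging the columns of a matrix does not change the law of $R_\tau$, so we may assume that $A$ is arranged as in Theorem 3.3.

Fix $\omega$. The set $H=(\mathcal F-\mathcal F)\times[-\tau,\tau]^n$ is convex and symmetric, and so is
$$K=\{h(\omega)+\zeta:(h,\zeta)\in H\}.$$
Let $T$ be a core of $K$, and put
$$\Gamma=\sup\{\|h\|:(h,\zeta)\in H,\ h(\omega)+\zeta\in T\}.$$

On the event in part 1 of Theorem 3.3 we have $K\cap\ker U^\pi\subset T$. Indeed, the rows (a) force $\ker U^\pi\subset V$, and the right-hand sides of (3.2) and (3.3) are positive. A point of $K\cap\ker U^\pi$ outside $T$ could therefore be scaled down to a point of $T$ at which some inequality is tight, which is excluded. Hence $R_\tau(U^\pi,\omega)\le\Gamma$.

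Next, choose $(h_0,\zeta_0)\in H$ with $h_0(\omega)+\zeta_0\in T$ and $\|h_0\|\ge(1-\eta)\Gamma$. On the event in part 2, there are $(h_1,\zeta_1)\in H$ with $\|h_1\|\le\Gamma$, and $\zeta_2$ with $\|\zeta_2\|_\infty\le\eta\tau$, such that
$$(h_0-\eta h_1)(\omega)+(\zeta_0-\eta\zeta_1-\zeta_2)\in\ker A^\pi.$$
After division by $1+2\eta$, this function and this perturbation form a pair in $H$. Thus, with probability at least $1-\delta$ over $\pi$,
$$R_\tau(U^\pi,\omega)\ \le\ \Gamma\ \le\ \frac{1+2\eta}{1-2\eta}\,R_\tau(A^\pi,\omega).$$
When $\omega$ is random, the two radii have the laws of $R_\tau(U,\omega)$ and $R_\tau(A,\omega)$. Replacing $\eta$ by $\eta/8$ gives (1.1). ∎

The proof uses only that the sample is exchangeable. It also allows the seminorm to depend symmetrically on the sample, so the empirical spaces $L_2(\mu_n)$ are covered.

**Theorem 4.2** *The conclusion (1.1) also holds for the random matrix made of the rows (a) and of $\lceil CLdk\rceil$ independent standard Gaussian rows supported on each shell. This matrix has at most $m^2\big(\eta^{-1}\log\frac n{\tau\delta}\big)^C$ rows.*

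**Proof:** Construct $T$ as in Lemma 3.2, using only the constraints $\|x_I\|_2\le w_I(1)/\sqrt{dk}$. This set is wide, because
$$jx_j^*\le\sqrt j\,\|x_I\|_2\le\frac{j\,w_I(1)}{\sqrt{Bk}}\le\sqrt{B/k}\;w_I(j/B).$$
By contraction, a standard Gaussian vector $g$ on $I$ satisfies $\mathbb Eh_T(g)\le C\sqrt L\,w_I(1)$. So by Theorem 2.3, with probability at least $1-\gamma$, all the constraints are strict on the kernel. The rest of the preceding proof is unchanged. ∎

### 4.2 Example

We show that the square is needed. Let $\mu$ be Lebesgue measure on $[0,1]$, let $\theta$ be small, and let $\Omega_0$ have measure $p=10^4\theta^2$. Consider, in $L_2(\mu)$, the class
$$\mathcal F=\{\alpha1_{\Omega_0}+g:\ 0\le\alpha\le\tfrac12,\ g\text{ measurable},\ 0\le g\le\theta\}.$$

Take $C/\theta$ disjoint blocks of $\lfloor1/(20\theta)\rfloor$ sample points, and record the sum of each. With probability at least $0.9$ some block meets $\Omega_0$. Its sum then determines $\alpha$ to within $1/10$, even with tolerance $\theta$. Thus $R_\theta\le11\theta$.

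Now let $A$ consist of at most $s$ Gaussian rows, and possibly a row of ones, on $N\ge Cs$ indices. By symmetrization, contraction and Gaussian concentration, $\|A^Tu\|_1\ge N\|u\|_2/2$ for all $u$, except with probability $e^{-cN}$. In that case $A[-\theta,\theta]^N$ contains the Euclidean ball of radius $\theta N/2$.

The vector $A1_{\Omega_0}(\omega)$ has mean of norm at most $pN\le\theta N/2$, and total variance at most $(s+1)pN$. Hence, except with probability $Cs/N$, some function $\frac12 1_{\Omega_0}+g$ with $|g|\le\theta$ is annihilated by $A$.

Suppose that $s\le c/\theta^2$. A sample of $O(s)$ points is likely to miss $\Omega_0$, and a larger one is covered by the argument just given. So for every sample size, the scheme of [16] has $R_0\ge49\theta$ with probability at least $0.9$. The same holds for the scheme of Theorem 4.2: the head and the small shells miss $\Omega_0$, and the failure probabilities of the other shells sum geometrically. Thus $C/\theta$ sums achieve what requires $c/\theta^2$ Gaussian statistics.

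## 5 Proofs of the width estimates

Throughout this section $T$ is wide. Both parts of Theorem 3.3 rest on the strong concentration of suprema over $T$.

**Lemma 5.1** *Let $I$ be a shell and let $p\in[1/d,1]$ be a power of two. Let $(Y_i)_{i\in I}$ be independent, with $|Y_i|\le1$ and $Pr\{Y_i\ne0\}\le p$. For a nonempty $T'\subset T$ and a bounded function $c$, put $Z=\sup_{x\in T'}(c(x)+\langle x,Y\rangle)$. Then for $1\le r\le Mdp$,*
$$\|Z-\mathbb EZ\|_{L_r}\le C\sqrt{\frac r{Mdp}}\;w_I(p).$$

**Proof:** Write $\kappa=dp$, $w=w_I(p)$ and $a=w/M$. Using (3.3) with $B=j/p$, and (3.2) with $w_I(1)\le w/p$, we get for $x\in T$
$$x_j^*\le a\sqrt{2/(j\kappa)}\quad(j\le\kappa),\qquad x_\kappa^*\le a/\kappa,\qquad p\|x_I\|_2^2\le a^2/\kappa .$$
The $\kappa$ largest coordinates contribute at most $CLa^2/\kappa$ to $\sum x_i^2Y_i^2$. On the others $x_i^2=\min(x_i^2,a^2/\kappa^2)$, which is a $2a/\kappa$-Lipschitz function of $x_i$. Symmetrization and contraction give
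$$v=\mathbb E\sup_{x\in T}\sum_{i\in I} x_i^2Y_i^2\le\frac{CLa^2}\kappa+\frac{a^2}\kappa+\frac{Caw}\kappa\le\frac{Cw^2}{M\kappa}.$$

Let $s=\min(\lceil r\rceil,\kappa)$, and clip the coordinates of $x$ at $\pm b$, where $b=a\sqrt{2/(s\kappa)}$. This changes $\langle x,Y\rangle$ by at most $\sum_{j\le s}x_j^*\le Ca\sqrt{r/\kappa}$. That quantity, $rb$ and $\sqrt{rv}$ are all at most $Cw\sqrt{r/(M\kappa)}$. Theorem 2.1, applied to the clipped sums, completes the proof. ∎

### 5.1 The matrix $U$

**Proof of Theorem 3.3, part 1:** We begin with (3.3). Fix a shell $I$ of size $N$, a pair $j\le B$, and one of the partitions in (c). Put $p=j/B$.

Two distinct indices are congruent modulo at most $L$ primes. Averaging the $q$ rows of this partition which contain $i$ therefore gives a vector $e_i+y^i$, where $y^i$ is supported on the cell of $i$ and has values in $\{0,1/q,\dots,L/q\}$.

Let $J$ consist of at most $j$ indices from distinct cells. For any choice of signs, the row space of $U$ contains $\sum_{i\in J}\pm e_i+y$, where $y=\sum_{i\in J}\pm y^i$. The vector $y$ takes at most $2L+1$ values, is bounded by $L/q$, and has at most $pN$ nonzero coordinates. Apply (3.1), Lemma 5.1 with $r=Mdp\ge Mj$, Markov's inequality and (2.1). They give
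$$Pr\{h_T(\pi y)>C(L/q)\,w_I(p)\}\le(n+1)^{2L+1}e^{-Mj}. \tag{5.1}$$
For each $j$ there are at most $L^C(2n+1)^j$ choices in all. Hence, with probability at least $1-\gamma/2$, none of these events occurs.

Let $x\in T\cap\ker U^\pi$. Among the $j$ largest coordinates of $\pi^{-1}x$ on $I$, at least $j/P$ lie in distinct cells of some partition. Take them as $J$, with matching signs. This yields $(j/P)x_j^*\le h_T(\pi y)$, and by the choice of $q$,
$$jx_j^*\le M^{-3/2}\sqrt{B/k}\;w_I(j/B). \tag{5.2}$$
In particular, (3.3) is strict.

We turn to (3.2). Put $w=w_I(1)$, $a=w/\sqrt k$ and $k_1=Mk$, so that $a\sqrt{k_1}=\sqrt M\,w$. Let $T_1$ be the set of restrictions $x_I$ of those $x\in T$ which satisfy (5.2) and $\|x_I\|_2=a$. Summing over the blocks $\mathcal B$ of type (b), let
$$\Phi(x)=\sum_{\mathcal B}|\langle x,\pi1_{\mathcal B}\rangle|.$$
It suffices to show that $\Phi>0$ on $T_1$, except with probability $Ce^{-ck_1}$.

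Fix $x\in T_1$ and write $x=x'+x''$, where $x''$ carries the $d$ largest coordinates. By (5.2) with $j=B$,
$$\|x'\|_\infty\le a/\sqrt{k_1},\qquad\|x''\|_2\le a/2,\qquad\|x''\|_1\le w.$$
Since $x$ has mean zero, the centered version of $x'$ has norm between $a/2$ and $a$. So $S=\langle x',\pi1_{\mathcal B}\rangle$ has variance at least $ca^2/k_1$. Its fourth central moment is at most that for sampling with replacement [13], hence at most $Ca^4/k_1^2$. By Hölder's inequality,
$$\mathbb E|S|\ge\tfrac12\mathbb E|S-\mathbb ES|\ge ca/\sqrt{k_1}.$$
Thus $\mathbb E\Phi(x)\ge ca\sqrt{k_1}-w$. Theorem 2.2, applied to $\pi^{-1}$ with weights $2|x_i|$, gives an absolute $c_1>0$ such that
$$Pr\{\Phi(x)\le c_1a\sqrt{k_1}\}\le Ce^{-ck_1}. \tag{5.3}$$

Let $c_2$ be a small absolute constant, and let $T_2$ be the set of vectors in $T_1-T_1$ of norm at most $c_2a$. For $y=\sum_{\mathcal B}\pm1_{\mathcal B}$, the argument for (5.1) with $p=1$ shows that $h_{T_2}(\pi y)\le2h_T(\pi y)$ has median at most $Cw$. Apply Theorem 2.2 and a union bound over the $2^{k_1}$ signs. Except with probability $Ce^{-k_1}$,
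$$\sup_{T_2}\Phi\le Cw+Cc_2a\sqrt{k_1}<c_1a\sqrt{k_1}.$$

The Gaussian width of $T_1$ is at most $C\sqrt L\,w$. By Sudakov's inequality, $T_1$ contains a $c_2a$-net of size $\exp(CLk)$. Since $k_1=Mk$, we may take a union bound in (5.3) over this net. The triangle inequality then gives $\Phi>0$ on $T_1$. ∎

### 5.2 An arbitrary matrix

Let $E$ be the span of the rows of $A$ and the constant vector, and put $\beta=2^{-12L}$. The first step sorts the columns so that none stands out within its shell. It adapts the outlier removal of Dunagan and Vempala [6].

**Lemma 5.2** *The columns of $A$ can be rearranged so that, for every shell $I$, every $i\in I$ and every $\phi\in E$,*
$$\phi_i^2\le\frac d{|I|}\big(\|\phi_I\|_2^2+\beta\|\phi\|_2^2\big). \tag{5.4}$$

**Proof:** Parametrize $E$ isometrically by $\phi_i=\langle u_i,\theta\rangle$, where $\theta\in\mathbb R^{m'}$ and $m'\le2m$. For a set $J$ of indices, put $\Sigma_J=\beta\,\mathrm{Id}+\sum_{i\in J}u_iu_i^T$.

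Suppose that $n'>4Mk$ columns are still unassigned, and let $\rho=d/(8n')$. Start with the set $J$ of all of them. As long as some $i\in J$ has $u_i^T\Sigma_J^{-1}u_i>\rho$, delete it. Each deletion multiplies $\det\Sigma_J$ by less than $1-\rho$, and the determinant stays in $[\beta^{m'},2^{m'}]$. Hence at most $m'\log(2/\beta)/\rho\le n'/2$ indices are deleted, by the choice of $C_0$.

Keep each surviving index independently with probability $1/4$, obtaining a set $J'$. The vectors $v_i=\Sigma_J^{-1/2}u_i$ satisfy $\|v_i\|_2^2\le\rho$ and $\sum_J v_iv_i^T\preceq\mathrm{Id}$. The matrix Bernstein inequality [23] therefore gives
$$\Big\|\sum_{J'}v_iv_i^T-\tfrac14\sum_Jv_iv_i^T\Big\|\le\tfrac18,$$
except with probability $2m'e^{-c/\rho}<1/2$. Together with Markov's inequality, this provides a set $J'$ with $|J'|\le n'/2$ and $\Sigma_{J'}\succeq\Sigma_J/8$.

Assign to the next shell any $I$ with $J'\subset I\subset J$ and $|I|=\lceil n'/2\rceil$. Then $u_i^T\Sigma_I^{-1}u_i\le8\rho\le d/|I|$ on $I$, and (5.4) follows by Cauchy–Schwarz. ∎

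Fix this arrangement, and consider $z\in E$ with $\|z\|_\infty=1/2$. For each shell $I$, let $\phi\in E$ be $z$ minus a median of its coordinates on $I$, so that $\|\phi\|_\infty\le1$. Replacing $z_I$ by $\phi_I$ does not change inner products with $V$. With $t_\ell=2^{-\ell}$, define
$$p_I(t)=\frac{|\{i\in I:|\phi_i|\ge t\}|}{|I|},\qquad s_{I,\ell}=\frac d{|I|}\sum_{i\in I}\min\Big(\frac{\phi_i^2}{t_\ell^2},1\Big),$$
$$W=\max_I\sup_{0<t\le1}t\,w_I(p_I(t)).$$

We describe $\phi_I$ one scale at a time, in the spirit of [4], using a perceptron-type iteration.

**Lemma 5.3** *There are vectors $\psi^\ell\in t_\ell\mathbb Z^I$, $0\le\ell\le4L$, with $\psi^0=0$ and*
$$|\phi_i-\psi_i^\ell|\le\min(t_\ell,3|\phi_i|).$$
*Given $A$, $I$ and $\ell$, the vector $\psi^\ell$ is determined by $\psi^{\ell-1}$ and a word of length at most $144s_{I,\ell}+1$ in an alphabet of $2n$ letters.*

**Proof:** Put $t=t_\ell$ and $\rho=d/|I|$. Give $E$ the Hilbert norm $|u|^2=\|u_I\|_2^2+\beta\|u\|_2^2$. By (5.4), evaluation at $i\in I$ is represented by a vector $\chi_i\in E$ with $|\chi_i|^2\le\rho$.

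Start from the $u\in E$ which minimizes $\|u_I-\psi^{\ell-1}\|_2^2+\beta\|u\|_2^2$. By Pythagoras' theorem and induction on $\ell$,
$$|\phi-u|^2\le\|\phi_I-\psi^{\ell-1}\|_2^2+\beta n\le9t^2s_{I,\ell}/\rho+\beta n.$$
While some $i\in I$ has $|\phi_i-u_i|>t/4$, add $\pm t\chi_i/(4\rho)$ to $u$, with the sign of $\phi_i-u_i$. Each move lowers $|\phi-u|^2$ by at least $t^2/(16\rho)$, so there are at most $144s_{I,\ell}+1$ moves. The word lists their indices and signs.

Finally, round $u_I$ to the nearest point of $t\mathbb Z^I$. The total error is at most $3t/4$, and the result is $0$ wherever $|\phi_i|<t/4$. ∎

Call a pair $(I,\ell)$ with $1\le\ell\le4L$ a *step* if $\|\phi_I\|_\infty\ge t_\ell/4$. For the other pairs, $\psi^\ell=0$. At a step, (5.4) gives $\|\phi_I\|_\infty^2\le2d\|\phi_I\|_2^2/|I|$, and hence $s_{I,\ell}\ge1/32$.

The next lemma shows that concentration is strong enough to pay for these descriptions.

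**Lemma 5.4** *Let $(I,\ell)$ be a step, and let $Z$ be as in Lemma 5.1, but with $Pr\{Y_i\ne0\}\le p_I(t_\ell)$. If $1\le\Lambda\le cM/L$ and $r=\Lambda\lceil s_{I,\ell}\rceil$, then*
$$t_\ell\,\|Z-\mathbb EZ\|_{L_r}\le C\sqrt{\Lambda L^3/M}\;W.$$

**Proof:** Write $t=t_\ell$ and $s=s_{I,\ell}$. Splitting the coordinates dyadically gives
$$s\le4d\sum_{j=0}^{2L}4^{-j}p_I(2^{-j}t)+4^{-2L}d.$$
The last term is at most $s/2$. So for some $j$, the number $p_0=p_I(2^{-j}t)$ satisfies $dp_0\ge c4^js/L$.

Let $p$ be the least power of two which is at least $\max(p_0,1/d)$. Then $p_I(t)\le p\le CLp_0$, and therefore
$$w_I(p)\le CL\,w_I(p_0)\le CL\,2^jW/t,\qquad\frac r{Mdp}\le\frac{C\Lambda L}{4^jM}\le1.$$
Lemma 5.1 gives the claim. ∎

**Proof of Theorem 3.3, part 2:** Fix $x\in T$. We will show that $h_T(\pi z)$ is at least of order $W$ and that $\langle x,\pi z\rangle$ is much smaller, for all $z$ at once. Put $Q=\lceil C_2L^2/\eta\rceil$ with $C_2$ large. Since $Q\le M\le n$, we have $(2n+1)(Q+1)t_{4L}\le\gamma$.

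*Decomposition.* For $i\in I$, let $\ell(i)$ be the first $\ell$ with $|\psi_i^\ell|\ge Qt_\ell$, and put $\bar\phi_i=\psi_i^{\ell(i)}$. If there is no such $\ell$, put $\ell(i)=\infty$ and $\bar\phi_i=0$. We call $(\ell(i),\bar\phi_i)$ the *mark* of $i$. If $\ell(i)=\ell$ is finite, then
$$Qt_\ell\le|\bar\phi_i|\le(2Q+3)t_\ell,\qquad|\phi_i-\bar\phi_i|\le t_\ell.$$
In particular, each shell has at most $CQL$ possible marks.

Let $\Delta^{I,\ell}$ be the restriction of $\psi^\ell-\psi^{\ell-1}$ to $\{i:\ell(i)<\ell\}$. Its values lie in $t_\ell\{-3,\dots,3\}$, and it is supported where $|\phi_i|\ge Qt_\ell$. On $I$, the vector $\phi$ differs from $\bar\phi+\sum_\ell\Delta^{I,\ell}$ by at most $(Q+1)t_{4L}$ in each coordinate. Let $T'$ stand for either $T$ or $\{x\}$. Then
$$|h_{T'}(\pi z)-h_{T'}(\pi\bar\phi)|\le\gamma+\sum_{\text{steps}}h_T(\pi\Delta^{I,\ell}). \tag{5.5}$$

*Records.* There are at most $4L^2$ steps. Order them by increasing $s_{I,\ell}$, breaking ties so that $\ell$ increases within each shell. The *record* of a step consists of the frequency tables of the marks in all the shells, and the list of steps up to this one together with their words.

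The record determines $\Delta^{I,\ell}$, and the positions of all the marks belonging to the listed steps. As $z$ varies, the steps with $\lceil s_{I,\ell}\rceil=s$ have at most $\exp(CQL^3s)$ different records. For such a step put $r=\Lambda s$, where $\Lambda=C_3QL^3$ and $C_3$ is large.

*The independent model.* Give each index in a shell an independent mark, drawn from the frequency table of that shell. Let $Y$ be the resulting vector of values. At the step $(I,\ell)$, reveal which indices of $I$ have marks of level $\ell$, and what those marks are. Let $\Psi_\alpha$ be the conditional expectation of $h_{T'}(Y)$ after $\alpha$ steps. This martingale runs from $\mathbb Eh_{T'}(Y)$ to $h_{T'}(Y)$.

Let $(I,\ell)$ be step $\alpha$, and condition on the earlier steps. Suppose that a fraction $f_1$ of the table of $I$ has level below $\ell$, and a fraction $f_2$ has level $\ell$. Each unrevealed index of $I$ then has level $\ell$ with probability
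$$\frac{f_2}{1-f_1}\le f_1+f_2\le p_I(t_\ell).$$

We may generate $Y$ in two stages. First draw all the unrevealed marks, conditioned on not belonging to this step, and call the resulting vector $Y'$. Where no such mark exists, use the value $0$. Then independently overwrite unrevealed indices of $I$ by marks of level $\ell$, each with probability $f_2/(1-f_1)$.

Given $Y'$, the coordinates of $Y-Y'$ are independent, bounded by $CQt_\ell$, and nonzero with probability at most $p_I(t_\ell)$. The increment $\Psi_\alpha-\Psi_{\alpha-1}$ is the average over $Y'$ of $h_{T'}(Y)-\mathbb E(h_{T'}(Y)\mid Y')$. Lemma 5.4, with the offsets $\langle\cdot,Y'\rangle$, and Minkowski's inequality give
$$\|\Psi_\alpha-\Psi_{\alpha-1}\|_{L_r}\le CQ\sqrt{\Lambda L^3/M}\;W. \tag{5.6}$$

Similarly, let $X$ have independent coordinates on $I$ with the empirical law of $\Delta^{I,\ell}$. It vanishes if $Qt_\ell>1$. Otherwise (3.1) gives $\mathbb Eh_T(X)\le6t_\ell\,w_I(p_I(Qt_\ell))\le6W/Q$. By Lemma 5.4,
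$$\|h_T(X)\|_{L_r}\le\big(6/Q+C\sqrt{\Lambda L^3/M}\,\big)W. \tag{5.7}$$

*Return to permutations.* Each variable in (5.6) and (5.7) exceeds $e$ times its $L_r$ norm, in absolute value, with probability at most $e^{-r}$. Now evaluate these variables at the permuted marks and at $\pi\Delta^{I,\ell}$. By (2.1), applied in each shell, the probabilities grow by a factor of at most $\exp(CQL^3)$.

The resulting events depend on $z$ only through $s$ and the record. Their union, over all $z$ and both choices of $T'$, therefore has probability at most
$$\sum_{s\ge1}\exp(CQL^3s-\Lambda s)\le\gamma.$$
Outside this union, summing over the steps and using (5.5) shows that for every $z$,
$$|h_{T'}(\pi z)-\mathbb Eh_{T'}(Y)|\le CL^2\Big(\frac1Q+Q\sqrt{\frac{\Lambda L^3}M}\Big)W+\gamma\le\frac{\eta W}{16}+\gamma. \tag{5.8}$$
The last inequality holds by the choice of $Q$ and $M$.

*The two expectations.* Since $x\in V$, we have $\mathbb E\langle x,Y\rangle=0$.

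For $T'=T$, fix a shell $I$ and a number $t$ with $(Q+1)t_{4L}\le t\le1$. If $|\phi_i|\ge t$, then $|\bar\phi_i|\ge t/2$. Moreover, zero is a median of $\bar\phi$ on $I$, because $\bar\phi_i$ either vanishes or has the sign of $\phi_i$. So if $\tilde Y$ is an independent copy of $Y$, then $|Y_i-\tilde Y_i|\ge t/2$ with probability at least $p_I(t)/2$. The coordinates of $Y-\tilde Y$ are independent and symmetric, so contraction gives
$$2\,\mathbb Eh_T(Y)\ge\mathbb Eh_T(Y-\tilde Y)\ge\frac t2\big(w_I(p_I(t)/2)-\gamma\big)\ge\frac t4\big(w_I(p_I(t))-\gamma\big).$$
For smaller $t$ we have $t\,w_I(p_I(t))\le\gamma$. Hence $\mathbb Eh_T(Y)\ge(W-\gamma)/8$.

*Conclusion.* By (5.8), $h_T(\pi z)\ge W/16-2\gamma$ and $\langle x,\pi z\rangle\le\eta W/16+\gamma$. Since $\|z\|_1\ge1/2$, it follows that
$$\langle x,\pi z\rangle<\eta\,h_T(\pi z)+7\gamma\|z\|_1 .$$
By homogeneity, this holds for all nonzero $z\in E$.

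Suppose that $x$ were outside the convex set $\ker A^\pi+\eta\,\mathrm{conv}\,T+[-7\gamma,7\gamma]^n$. Then a nonzero functional would weakly separate it from that set. Such a functional vanishes on $\ker A^\pi$, so it has the form $\pi z$ with $z\in E$. This contradicts the last inequality. ∎

## References

[1] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp: Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3, 2014.

[2] J. Błasiok, V. Braverman, S.R. Chestnut, R. Krauthgamer, L.F. Yang: Streaming symmetric norms via measure concentration, STOC 2017.

[3] J. Bourgain, S. Dirksen, J. Nelson: Toward a unified theory of sparse dimensionality reduction in Euclidean space, Geom. Funct. Anal. 25, 2015.

[4] J. Bourgain, J. Lindenstrauss, V. Milman: Approximation of zonoids by zonotopes, Acta Math. 162, 1989.

[5] R. Chiclana: Randomly permuted orthogonal products and fast dimension reduction, arXiv:2608.18557, 2026.

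[6] J. Dunagan, S. Vempala: Optimal outlier removal in high-dimensional spaces, J. Comput. System Sci. 68, 2004.

[7] S. Ganguly, A. Majumder: CR-precis: a deterministic summary structure for update data streams, ESCAPE 2007.

[8] A. Giannopoulos, V. Milman: Mean width and diameter of proportional sections of a symmetric convex body, J. Reine Angew. Math. 497, 1998.

[9] A.C. Gilbert, M.J. Strauss, J.A. Tropp, R. Vershynin: One sketch for all: fast algorithms for compressed sensing, STOC 2007.

[10] Y. Gordon: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Math. 1317, 1988.

[11] O. Guédon, A.E. Litvak, K. Tatarko, B.-H. Vritsiou: On random diameters of convex bodies, arXiv:2609.24131, 2026.

[12] V. Guruswami, J.R. Lee, A. Razborov: Almost Euclidean subspaces of $\ell_1^N$ via expander codes, Combinatorica 30, 2010.

[13] W. Hoeffding: Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58, 1963.

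[14] A. Jalal, S. Karmalkar, A.G. Dimakis, E. Price: Instance-optimal compressed sensing via posterior sampling, ICML 2021.

[15] M. Ledoux, M. Talagrand: *Probability in Banach Spaces*, Springer, 1991.

[16] S. Mendelson, N. Tishby: Statistical sufficiency for classes in empirical $L_2$ spaces, COLT 2000, 81–89.

[17] S. Oymak, B. Recht, M. Soltanolkotabi: Isometric sketching of any set via the restricted isometry property, Inf. Inference 7, 2018.

[18] S. Oymak, J.A. Tropp: Universality laws for randomized dimension reduction, with applications, Inf. Inference 7, 2018.

[19] A. Pajor, N. Tomczak-Jaegermann: Subspaces of small codimension of finite-dimensional Banach spaces, Proc. Amer. Math. Soc. 97, 1986.

[20] M. Talagrand: Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IHÉS 81, 1995.

[21] M. Talagrand: New concentration inequalities in product spaces, Invent. Math. 126, 1996.

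[22] A. Ta-Shma, C. Umans, D. Zuckerman: Lossless condensers, unbalanced expanders, and extractors, Combinatorica 27, 2007.

[23] J.A. Tropp: User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12, 2012.
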